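\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\inv}{\mathrm{inv}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\one}[1]{\mathbf{1}[#1]}
\renewcommand{\Re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{claim}[theorem]{Claim}

\title{A Soft Truncation Approach to Learning Mallows Mixtures\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of learning a mixture of $k$ Mallows models on $n$ items. Each sample is a noisy copy of one of $k$ unknown central rankings, and the goal is to recover these rankings and their weights. Liu and Moitra~\cite{LM18} and Mao and Wu~\cite{MW22} gave polynomial-time algorithms for constant $k$. Their bounds grow at least exponentially in $k$, even if all components share a known, constant dispersion $q$. This leaves open whether mixtures with many components can be learned efficiently without a separation assumption.

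We show that they can. For every fixed $q<1$, our algorithm runs in time $\poly(n,k,1/\eps)$ and uses $\poly(k,1/\eps)\cdot\log n$ samples. The central rankings and the weights are arbitrary. Only the exponent of $k$ depends on $q$, and some such dependence is necessary.

We adapt the Gaussian truncation technique of Qiao, Guruganesh, Rawat, Dubey and Zaheer~\cite{QGRDZ22}, which tests a candidate center by softly down-weighting the other components. Our main technical result is that such a truncation can be applied through Mallows noise at a cost of the same form as for Gaussian noise, with no dependence on $n$.
\end{abstract}

\section{Introduction}
The Mallows model~\cite{Mal57} is a standard model for noisy rankings. A ranking is a permutation $\pi\in S_n$, where $\pi(a)$ is the position of item $a$. The Kendall tau distance $d(\sigma,\pi)$ counts the pairs of items that $\sigma$ and $\pi$ order differently. The Mallows model with \emph{center} $\pi$ and \emph{dispersion} $q\in(0,1)$ is
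\[
\M_q(\pi)(\sigma)=\frac{q^{d(\sigma,\pi)}}{Z_n},\qquad Z_n=\prod_{i=1}^n\frac{1-q^i}{1-q}.
\]
A population with several types of preferences is modeled by a mixture $P=\sum_\pi w(\pi)\M_q(\pi)$, where the distribution $w$ is supported on at most $k$ centers. The learning problem is to recover $w$ from independent samples of $P$.

If the centers are far apart, the samples can be clustered~\cite{CDKL15}. In general, however, many centers may lie within a few swaps of each other, while a typical sample is at distance $\Theta(n)$ from its own center. Polynomial-time algorithms for the general case were found first for $k=2$~\cite{ABSV14} and then for every constant $k$~\cite{LM18,MW22}. For growing $k$, De, O'Donnell and Servedio~\cite{DOS18} obtained time $n^{O(\log k)}$ under several other kinds of ranking noise, but their results do not cover the Mallows model above.

Is the problem solvable in time polynomial in both $n$ and $k$ when the noise level is fixed? The corresponding question for binary strings, known as noisy population recovery, was answered positively by De, Saks and Tang~\cite{DST16}. For rankings, we know of no earlier bound that is polynomial in $n$ and subexponential in $k$, even on the number of samples. In this paper, we answer the question positively.

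\subsection{Overview of Results}
Throughout, $k\ge2$ and
\[
\beta=1-q,\qquad \kappa=\beta^{-1}\ln^2(2/\beta).
\]
The algorithm is given $k$ and $q$. Constants in $O(\cdot)$ are absolute, and runtimes count operations on real numbers.

\begin{theorem}[Upper bound, informal]\label{thm:upper-informal}
Any mixture of $k$ Mallows models with dispersion $q$ can be learned to error $\eps$ in time $k^{O(\kappa)}\poly(n,1/\eps)$, from $k^{O(\kappa)}\poly(1/\eps)\log n$ samples.
\end{theorem}

Theorem~\ref{thm:upper} gives the formal statement, and Table~\ref{tab:compare} compares it with earlier work. The following observation, which uses a construction like those of~\cite{LM18,MW22}, shows that the exponent of $k$ has to grow as $q\to1$.

\begin{theorem}[Lower bound, informal]\label{thm:lower-informal}
Recovering the centers requires $k^{\Omega(\log(1/\beta))}$ samples.
\end{theorem}

Finally, if the common dispersion is unknown but bounded away from $1$, we can still find, in polynomial time, a Mallows mixture that is close to $P$ in total variation (TV) distance. See Corollary~\ref{cor:unknown}.

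\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
Reference & Setting & Guarantee\\ \hline
\cite{ABSV14} & two components & polynomial time\\ \hline
\cite{CDKL15} & well-separated centers & polynomial time\\ \hline
\cite{LM18} & unknown, unequal dispersions & time $n^{O(k^2)}$\\ \hline
\cite{MW22} & common dispersion & $f(k)\log n$ samples, $f$ at least exponential\\ \hline
This work & common dispersion & $\poly(k)\log n$ samples, time $\poly(n,k)$\\ \hline
\end{tabular}
\caption{Learning Mallows mixtures at a fixed noise level. The dependence on the accuracy and on the smallest weight is suppressed.}
\label{tab:compare}
\end{table}

\paragraph{Limitations of our work.} We need all components to have the same dispersion, which \cite{LM18} does not. Our exponent $\kappa$ is also much larger than the $\log(1/\beta)$ of the lower bound, so the earlier results remain better when $k$ is fixed and $q\to1$.

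\subsection{Proof Overview}
Our starting point is the algorithm of~\cite{QGRDZ22} for Gaussian mixtures, which has three ingredients. It reduces learning to testing a single candidate center. It removes the noise by a division in the Fourier domain, which costs a factor $e^{O(\|\xi\|_2^2)}$ in samples at frequency $\xi$. It also multiplies the mixture by a Gaussian centered at the candidate, so that few components interfere with the test. We develop a counterpart of each.

\paragraph{Testing a candidate.} Fix a guess that items $a_1,\dots,a_m$ occupy positions $j_1,\dots,j_m$. A random center $\pi\sim w$ defines mismatch bits $x_i=\one{\pi(a_i)\ne j_i}$, and we want to estimate $\Pr[x=0]=\E\prod_i(1-x_i)$. Undoing the noise in one factor multiplies our variance bound by a constant. Since $m$ can be as large as $k$, the direct approach gives an exponential bound.

\paragraph{Soft truncation.} Consider instead the window $\exp(-\sum_i s_ix_i)$. As $x_i=x_i^2$, this is an axis-aligned Gaussian centered at the candidate. We prove that its mean can be estimated with variance $Ve^{V\|s\|_2^2}$, where $V$ depends only on $q$. The suppression of other components is of first order in $s$, whereas the cost is of second order.

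\paragraph{Removing the noise.} Mallows noise is a convolution on $S_n$, and dividing by its Fourier transform means convolving with its inverse in the group algebra. The noise is not independent across items, and the natural bound on the $\ell_1$ norm of the inverse is exponential in $n$. However, both the noise and its inverse are sums over partitions of $[n]$ into intervals, with small weights on long intervals. We prove a second-order estimate for all such sums, signed or not. Applied to the inverse, it bounds the estimator by the exponential of a linear statistic. Applied to the noise, it shows that this statistic is sub-Gaussian.

\paragraph{Choosing the windows.} We expand $\prod_i(1-x_i)$ one factor at a time. If at least half of the surviving components have $x_i=1$, we keep the factor $1-x_i$, which removes them. Otherwise we write
\begin{equation}\label{eq:split}
1-x_i=e^{-sx_i}-e^{-s}x_i
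\end{equation}
and branch. The second term retains few components. A small truncation in the first term gains enough to pay for the extra branch. Since the components are unknown, we measure their number with a surrogate, which we correct whenever it is seen to have missed a component. At most $k$ corrections are needed.

\subsection{Related Work}
\paragraph{Learning mixtures of rankings.} Awasthi, Blum, Sheffet and Vijayaraghavan~\cite{ABSV14} used tensor methods for two components. Chierichetti, Dasgupta, Kumar and Lattanzi~\cite{CDKL15} proved identifiability for a known common dispersion and gave algorithms for separated centers. Liu and Moitra~\cite{LM18} derived robust identifiability from Zagier's determinant formula and removed components one at a time. Mao and Wu~\cite{MW22} used groups of pairwise comparisons to obtain, for fixed $k$, the optimal $\log n$ dependence of the sample complexity. The algorithms of~\cite{DOS18} use the representation theory of $S_n$ for noise that is invariant under conjugation, which Kendall tau noise is not.

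\paragraph{Population recovery.} For binary strings under independent bit flips, the dependence on $k$ was improved from $k^{O(\log k)}$~\cite{WY16} to $k^{O(\log\log k)}$~\cite{LZ15} and then to a polynomial~\cite{DST16}. Conditioning on a coordinate that halves the population is an idea of Wigderson and Yehudayoff~\cite{WY16}. Both \cite{LZ15} and \cite{DST16} attenuate strings far from a target, and \cite{DST16} combines this with a damped M\"obius inversion. Our expansion~\eqref{eq:split} is in the same spirit. Those analyses rely on the independence of the noise across coordinates.

\paragraph{Structure of the Mallows model.} Zagier~\cite{Zag92} proved that the Mallows kernel is invertible. Bo\.zejko and Speicher~\cite{BS94} gave a proof by an alternating sum over parabolic subgroups, and Meljanac and Svrtan~\cite{MS96} expanded the inverse in reversals of intervals. Lemma~\ref{lem:inverse} is an identity of this known kind, which we prove for completeness. The decomposition of a Mallows permutation into independent blocks is also known~\cite{GO10,BB17}. Our contribution is the dimension-free variance bound derived from these two decompositions, and the learning algorithm built on it.

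\subsection{Organization of the Paper}
Section~\ref{sec:reduction} states the main theorem and reduces it to a testing problem, which Section~\ref{sec:testing} solves. Appendix~\ref{app:aux} gives the block decompositions of the noise and its inverse, and Appendix~\ref{app:deferred} contains the proofs deferred from Section~\ref{sec:testing}. The lower bound is in Appendix~\ref{app:lower}, and unknown dispersion is treated in Appendix~\ref{app:unknown}.

\section{From Learning to Testing}\label{sec:reduction}
The formal version of Theorem~\ref{thm:upper-informal} is as follows.

\begin{theorem}\label{thm:upper}
Let $P=\sum_\pi w(\pi)\M_q(\pi)$ have at most $k$ centers, and let $\eps,\delta\in(0,1/2)$. There is an algorithm that, with probability at least $1-\delta$, outputs a nonnegative function $\hat w$ that is supported on true centers and satisfies $\|\hat w-w\|_1\le\eps$. It uses
\[
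k^{O(\kappa)}\eps^{-O(1)}\log(n/\delta)
\]
samples from $P$ and runs in time $k^{O(\kappa)}(n/\eps)^{O(1)}\log(1/\delta)$.
\end{theorem}

\begin{remark}
Every center of weight greater than $\eps$ is recovered exactly. Nothing is assumed about the other weights.
\end{remark}

A \emph{pattern} $T$ is a set of item--position pairs $(a,j)$ with distinct items. Its \emph{class} consists of the centers $\pi$ with $\pi(a)=j$ for all $(a,j)\in T$, and $w(T)$ denotes the total weight of the class. Our tester measures how much of the mixture agrees with a given pattern.

\begin{theorem}\label{thm:testing}
Let $P$ be as in Theorem~\ref{thm:upper}. Given a pattern $T$ with $|T|\le k$ and $\gamma\in(0,1/2)$, one can estimate $w(T)$ to within $\gamma$ with probability at least $2/3$, using $k^{O(\kappa)}\gamma^{-O(1)}$ samples and time $k^{O(\kappa)}(n/\gamma)^{O(1)}$.
\end{theorem}

We prove Theorem~\ref{thm:testing} in the next section, and first deduce the main theorem from it.

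\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\gamma=\eps/(6k^2)$. We process patterns recursively, starting from the empty pattern.

\paragraph{Finding candidates.} To process $T$, obtain estimates $\tilde w$, to within $\gamma$, of $w(T)$ and of $w(T\cup\{(a,j)\})$ for every item $a$ not in $T$ and every $j$. Call such an item $a$ \emph{settled} if some position $j_a$ satisfies $\tilde w(T\cup\{(a,j_a)\})\ge\tilde w(T)-2\gamma$.
\begin{itemize}
\item If some item is not settled, pick one such $a$, and process $T\cup\{(a,j)\}$ for every $j$ whose estimate exceeds $\gamma$.
\item Otherwise $T$ is \emph{terminal}. Extend $T$ to a map $\hat\pi:[n]\to[n]$ by $\hat\pi(a)=j_a$. If $\tilde w(T)>5k\gamma$, output $\hat\pi$ with weight $\tilde w(T)$.
\end{itemize}

Suppose that all estimates are accurate. Every processed pattern then has a nonempty class. An item on which the whole class agrees is settled, so the classes of the children of $T$ are disjoint proper subsets of the class of $T$. It follows that processed patterns have at most $k-1$ pairs. Their classes are distinct and form a laminar family, so there are at most $2k$ of them.

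\paragraph{Correctness.} Let $T$ be terminal. A center $\pi\ne\hat\pi$ in its class has $\pi(a)\ne j_a$ for some $a$ not in $T$, and hence
\[
w(\pi)\le w(T)-w(T\cup\{(a,j_a)\})\le4\gamma.
\]
If $\hat\pi$ is output, then $w(T)>4k\gamma$, so the class contains a center of weight greater than $4\gamma$. This center must be $\hat\pi$, and $|\tilde w(T)-w(\hat\pi)|\le5k\gamma$. Terminal classes are disjoint, so no center is output twice.

Conversely, a center of weight greater than $6k\gamma$ is passed to a child at every split. It reaches a terminal pattern and is output there. Thus $\|\hat w-w\|_1\le6k^2\gamma=\eps$.

\paragraph{Runtime.} Each estimate is the median of $O(\log(kn/\delta))$ runs of the tester. We draw a fresh batch of samples for each processed pattern, and use this one batch for all of its at most $n^2+1$ estimates. A union bound shows that all estimates are accurate with probability at least $1-\delta$. The stated bounds follow, and we halt the algorithm if it would exceed them.
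\end{proof}

\section{Solve the Testing Problem using Soft Truncation}\label{sec:testing}
A \emph{product function} on $S_n$ has the form $F(\pi)=\prod_{a=1}^nf_a(\pi(a))$ with $f_a:[n]\to\C$. Our main technical lemma says that the value of a product function at the center can be estimated from a noisy sample. It is proved in Appendix~\ref{app:deferred}, as are Lemma~\ref{lem:window} and Claim~\ref{claim:potential} below.

\begin{lemma}\label{lem:deconv}
There is $V=e^{\Theta(\kappa)}\ge2$ with the following property. For every $n$ and $R\ge2$, there is a linear map $F\mapsto\tilde F$ on functions on $S_n$, with real coefficients, such that:
\begin{enumerate}
\item If $F$ is a product function, then $\tilde F(\sigma)$ can be computed in time $\poly(n,V,R)$.
\item If in addition $|f_a|\le1$ and $|f_a-1|\le t_a$ for all $a$, then for every $\pi$ and $\sigma\sim\M_q(\pi)$,
\[
\E|\tilde F(\sigma)|^2\le Ve^{V\|t\|_2^2},\qquad
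|\E\tilde F(\sigma)-F(\pi)|\le\frac1R\sqrt{Ve^{V\|t\|_2^2}}.
\]
\end{enumerate}
\end{lemma}

Fix the pattern $T=\{(a_i,j_i)\}_{i=1}^m$, where $m\le k$. Let $p$ be the distribution of the mismatch vector $x\in\{0,1\}^m$, $x_i=\one{\pi(a_i)\ne j_i}$, for $\pi\sim w$. Then $p$ has at most $k$ atoms, and our goal is to estimate $p(0)=w(T)$. For a measure $\mu$ and a function $g$, write $\mu[g]=\sum_x\mu(x)g(x)$.

A \emph{window} is a product $g(x)=\prod_ig_i(x_i)$ in which each factor has one of two types:
\begin{itemize}
\item A \emph{soft} factor is $e^{-sx_i}$ with $s\ge0$. It has cost $Vs^2$.
\item A \emph{hard} factor is any function from $\{0,1\}$ to $[0,1]$. It has cost $\lambda=\ln(70V)$.
\end{itemize}
The cost $c(g)$ is the sum of the costs of the factors. Products and powers of windows are windows, with
\begin{equation}\label{eq:closure}
c(gh)\le2c(g)+2c(h),\qquad c(g^\theta)\le c(g)\quad(0<\theta\le1).
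\end{equation}

\begin{lemma}\label{lem:window}
For a window $g$ and $\zeta,\delta\in(0,1/2)$, one can estimate $p[g]$ to within $\zeta$ with probability $1-\delta$, using $O(Ve^{c(g)}\zeta^{-2}\log(1/\delta))$ samples and time $\poly(n,V,e^{c(g)},1/\zeta)\log(1/\delta)$.
\end{lemma}

It remains to approximate $p(0)$ by a short combination of cheap windows. Set
\[
D=2+\left\lceil\frac{\lambda+\ln(128V)}{\ln(3/2)}\right\rceil=O(\kappa),\qquad\theta=\frac1{2D}.
\]
Given a nonnegative measure $\mu$ on $\{0,1\}^m$, define the \emph{size} and the \emph{potential} of a window by
\[
W(g)=\mu[g^\theta],\qquad\Phi(g)=e^{c(g)}W(g)^D.
\]
Suppose that $g$ involves only $x_1,\dots,x_{i-1}$ and $W(g)>0$. Let $r=\mu[g^\theta x_i]/W(g)$, and let $\hat r\in[0,1]$ be an estimate of $r$. The \emph{children} of $g$ are
\begin{equation}\label{eq:children}
\begin{cases}
g\cdot(1-x_i), & \text{if }\hat r\ge1/2,\\
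g\cdot e^{-sx_i}\ \text{ and }\ g\cdot x_i,\ \text{ where }s=\hat r/(8V), & \text{if }\hat r<1/2.
\end{cases}
\end{equation}

\begin{claim}\label{claim:potential}
If $|\hat r-r|\le1/(8k)$, then the potentials of the children of $g$ sum to at most $e^{1/k}\Phi(g)$.
\end{claim}

We can now describe and analyze the tester.

\begin{proof}[Proof of Theorem~\ref{thm:testing}]
We use the parameters
\[
\eta=\frac{\gamma^2}{625k^3(16k^2)^{2D}},\qquad
\omega=\frac{(\eta/k)^\theta}{8k},\qquad
\zeta=\frac{\eta\omega}{2k^2},\qquad
B=e\Big(\frac{2k}{\omega}\Big)^D=e(16k^2)^D\sqrt{\frac k\eta}.
\]
A \emph{query} to a window $g$ returns an estimate $\hat p[g]$ of $p[g]$, computed from fresh samples by Lemma~\ref{lem:window}. Until the last paragraph of the proof, we assume that every query is accurate to within $\zeta\le\eta$.

\paragraph{The algorithm.} We keep a list $\mathcal H$ of windows, initially empty. Each $h\in\mathcal H$ is stored with an estimate $\hat p[h]>2\eta$. The list defines the measure
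\[
\mu(x)=p(x)\sum_{h\in\mathcal H}\frac{h(x)}{\hat p[h]}.
\]
We do not know $\mu$, but we can estimate $\mu[g]$ by querying $hg$ for each $h\in\mathcal H$.

In each round, we grow a tree of windows whose root, at depth $0$, is the constant $1$. A node at depth $m$ is a \emph{complete} leaf. At a node $g$ of depth $i-1<m$, we compute estimates $\hat W_b$ of $\mu[g^\theta\one{x_i=b}]$ for $b=0,1$. If $\hat W_0+\hat W_1\le2\omega$, then $g$ is a \emph{dropped} leaf. Otherwise we \emph{expand} $g$ by~\eqref{eq:children}, taking for $\hat r$ the ratio $\hat W_1/(\hat W_0+\hat W_1)$ clipped to $[0,1]$.

Each node has a coefficient $A_g\in[-1,1]$. The root has coefficient $1$. Children inherit the coefficient of their parent, except that it is multiplied by $-e^{-s}$ for the child $g\cdot x_i$.

Once the tree is built, we query all its leaves. If some dropped leaf $g$ has $\hat p[g]>2\eta$, we add one such $g$ to $\mathcal H$ and start a new round. Otherwise we output $\sum_{g\text{ complete}}A_g\hat p[g]$.

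\paragraph{Size of the tree.} Consider a round with $|\mathcal H|\le k$. Each $h\in\mathcal H$ has $p[h]/\hat p[h]\in[1/2,3/2]$, so the root has size at most $2k$. The error in $\hat W_b$ is at most $k\zeta/(2\eta)=\omega/(4k)$. Hence dropped nodes have $W(g)\le3\omega$. Expanded nodes have $W(g)\ge\omega$ and
\[
|\hat r-r|\le\frac{|(1-r)\hat W_1-r\hat W_0|}{\hat W_0+\hat W_1}\le\frac{\omega/(4k)}{2\omega}=\frac1{8k}.
\]
By Claim~\ref{claim:potential} and $m\le k$, the potentials at any one depth sum to at most $e(2k)^D$. An expanded node has potential at least $e^{c(g)}\omega^D$. So there are at most $B$ expanded nodes at each depth, and each has cost at most $\ln B$. The tree therefore has at most $3kB$ nodes, each of cost at most $\ln B+\lambda$.

\paragraph{Number of rounds.} Suppose that such a round ends by adding $g$ to $\mathcal H$. Then $p[g]\ge\eta$. Some atom $x$ of $p$ has $p(x)g(x)\ge p[g]/k$, and in particular $g(x)\ge\eta/k$. As $g$ was dropped, before the update we have
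\[
\mu(x)\le\frac{W(g)}{g(x)^\theta}\le3\omega\Big(\frac k\eta\Big)^\theta<\frac1{2k}.
\]
After the update, $\mu(x)\ge p[g]/(k\hat p[g])\ge1/(2k)$. Since $\mu$ never decreases, each atom plays this role at most once. By induction, $|\mathcal H|\le k$ throughout, and there are at most $k+1$ rounds.

\paragraph{Correctness.} Applying~\eqref{eq:split} at each branching node gives the identity
\[
\one{x=0}=\sum_{\text{leaves }g}A_g\,g(x)\prod_{i>\mathrm{depth}(g)}(1-x_i).
\]
Take expectations under $p$ in the last round. A dropped leaf contributes at most $p[g]\le3\eta$ in absolute value, and a complete leaf is estimated to within $\eta$. The output thus differs from $p(0)$ by at most
\[
9kB\eta=9e\,k^{3/2}(16k^2)^D\sqrt\eta\le\gamma.
\]

\paragraph{Runtime.} There are at most $Q=O(k^3B)$ queries. By~\eqref{eq:closure}, each queried window has cost at most $4\ln B+6\lambda$. We answer each query with failure probability $1/(3Q)$, and halt if either bound would be exceeded. All queries are then accurate with probability at least $2/3$. Since $B$, $1/\zeta$ and $V$ are at most $k^{O(\kappa)}\gamma^{-O(1)}$, Lemma~\ref{lem:window} gives the claimed sample complexity and runtime.
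\end{proof}

\appendix

\section{Auxiliary Lemmas}\label{app:aux}
We work in the group algebra $\C[S_n]$, where permutations multiply by composition. For $u=\sum_\tau u(\tau)\tau$, write
\[
\bar u=\sum_\tau u(\tau),\qquad\|u\|_1=\sum_\tau|u(\tau)|,\qquad\langle u,H\rangle=\sum_\tau u(\tau)H(\tau).
\]
The bar always denotes total mass, never complex conjugation. For $u\in\C[S_j]$ and $v\in\C[S_l]$, the element $u\otimes v\in\C[S_{j+l}]$ acts by $u$ on the first $j$ positions and by $v$ on the last $l$.

Let $\inv(\tau)$ be the number of inversions of $\tau$, and put $\alpha_n=\sum_\tau q^{\inv(\tau)}\tau$. A sample from $\M_q(\pi)$ is $\tau\pi$, where $\tau$ has law $\alpha_n/Z_n$. Let $\rev_l\in S_l$ be the reversal.

\begin{lemma}\label{lem:inverse}
For $n\ge1$, the element $\alpha_n$ is invertible, $\|\alpha_n^{-1}\|_1\le(4/\beta)^{n-1}$, and
\[
\alpha_n^{-1}=\sum_{l=1}^n\alpha_{n-l}^{-1}\otimes\Gamma_l,\qquad\text{where }\Gamma_l=(-1)^{l-1}q^{\binom l2}\alpha_l^{-1}\rev_l\text{ and }\alpha_0=1.
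\]
\end{lemma}

\begin{proof}
We use induction on $n$. The case $n=1$ is clear, so let $n\ge2$.

Let $U_l$ be the sum of $q^{\inv(\tau)}\tau$ over the $\tau$ that increase on the first $n-l$ positions and decrease on the last $l$. Let $P_s$ be the same sum over the $\tau$ that increase up to position $s$ and decrease from there, with $P_0=0$. Then $U_l=P_{n-l}+P_{n-l+1}$, and so
\[
\sum_{l=1}^n(-1)^{l-1}U_l=P_n=\id.
\]

Every $\tau$ factors uniquely as $\tau'\tau''$, where $\tau'$ increases on the first $n-l$ and on the last $l$ positions, and $\tau''\in S_{n-l}\times S_l$. Moreover, $\inv(\tau)=\inv(\tau')+\inv(\tau'')$. With $J_l=\sum_{\tau'}q^{\inv(\tau')}\tau'$, this gives
\[
\alpha_n=J_l(\alpha_{n-l}\otimes\alpha_l),\qquad U_l=q^{\binom l2}J_l(\id\otimes\rev_l).
\]
Thus $\alpha_n(\alpha_{n-l}^{-1}\otimes\Gamma_l)=(-1)^{l-1}U_l$ for $l<n$. Summing over $l$,
\begin{equation}\label{eq:recursion}
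\alpha_n\sum_{l=1}^{n-1}\alpha_{n-l}^{-1}\otimes\Gamma_l=\id-(-1)^{n-1}q^{\binom n2}\rev_n.
\end{equation}
By a geometric series, the right side has an inverse of norm at most $1/\beta$. Hence $\alpha_n$ is invertible, and multiplying~\eqref{eq:recursion} on the left by $\alpha_n^{-1}$ gives the identity.

Equation~\eqref{eq:recursion} also shows that $a_n=\|\alpha_n^{-1}\|_1$ satisfies $a_n\le\beta^{-1}\sum_{l=1}^{n-1}a_la_{n-l}$, with $a_1=1$. Comparison with the Catalan recursion gives $a_n\le(4/\beta)^{n-1}$.
\end{proof}

Given \emph{blocks} $v_l\in\C[S_l]$ for $l\ge1$, their \emph{renewal family} is defined by $u_0=1$ and
\[
u_n=\sum_{l=1}^nu_{n-l}\otimes v_l.
\]
Equivalently, $u_n$ is the sum, over partitions of $[n]$ into intervals, of the tensor product of the corresponding blocks. For $K\ge2$ and $\rho=1-1/K$, we call the family \emph{$K$-regular} if the numbers $\bar u_n$ are real, have a limit $\bar u_\infty$, and satisfy
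\[
1/K\le\bar u_n\le K,\qquad|\bar u_n-\bar u_\infty|\le K\rho^n,\qquad\|v_l\|_1\le K\rho^{2l}
\]
for all $n\ge0$ and $l\ge1$.

\begin{lemma}\label{lem:regular}
For some $K=e^{\Theta(\kappa)}$, both $\beta^{-n}\alpha_n^{-1}$ and $\beta^n\alpha_n$ are $K$-regular renewal families. The blocks of the first satisfy
\begin{equation}\label{eq:blockdecay}
\|v_l\|_1\le(4/\beta^2)^le^{-\beta\binom l2}\le K\rho^{2l}/2.
\end{equation}
\end{lemma}

\begin{proof}
Write $(q)_n=\prod_{i=1}^n(1-q^i)=\beta^nZ_n$ and $p_0=(q)_\infty$. Since $1-q^j\ge j\beta q^{j-1}$,
\[
\ln\frac1{p_0}=\sum_{j\ge1}\frac{q^j}{j(1-q^j)}\le\frac{\pi^2}{6\beta}.
\]
Also $0\le(q)_n-p_0\le q^n/\beta$. The two families have total masses $1/(q)_n$ and $(q)_n$, so the conditions on $\bar u_n$ hold whenever $K\ge2/(\beta p_0^2)$.

\paragraph{The inverse.} By Lemma~\ref{lem:inverse}, the blocks are $v_l=\beta^{-l}\Gamma_l$, and they obey the first inequality in~\eqref{eq:blockdecay}. The second holds for a suitable $K$, because $\rho\ge1/2$ and $\sup_l(16/\beta^2)^le^{-\beta\binom l2}=e^{O(\kappa)}$.

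\paragraph{The noise.} Here $v_l$ is the sum of $\beta^lq^{\inv(\tau)}\tau$ over the $\tau\in S_l$ that preserve no initial segment $[j]$ with $1\le j<l$. Encode $\tau$ by $G_i=|\{i'>i:\tau(i')<\tau(i)\}|$. This is a bijection from $S_l$ to the sequences with $0\le G_i\le l-i$, and $\inv(\tau)=\sum_iG_i$. Furthermore, $\tau$ preserves $[j]$ exactly when $i+G_i\le j$ for all $i\le j$.

Now let $G_1,G_2,\dots$ be independent with $\Pr[G_i=g]=\beta q^g$ for $g\ge0$. Put $H_j=\max_{i\le j}(i+G_i)-j$, and let $N$ be the first $j\ge1$ with $H_j=0$. By the above, $\|v_l\|_1=\Pr[N=l]$.

We observe $H$ in stages. Let $r_1=H_1$. If $H_j=r>0$, then $H$ cannot vanish before time $j+r$, and our next observation is
\[
H_{j+r}=\max_{1\le i\le r}(G_{j+i}-r+i).
\]
This produces $r_1,r_2,\dots$, stopped at the first zero, and $N=1+\sum_sr_s$. Conditionally on the past, $\Pr[r_s=0]\ge p_0$ and $\Pr[r_s\ge y]\le q^y/\beta$. For $z=1+p_0\beta^2/4$ we have $zq\le1-\beta/2$, and so, again conditionally,
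\[
\E\big[z^{r_s}\one{r_s>0}\big]\le1-p_0+(z-1)\sum_{y\ge1}\frac{z^{y-1}q^y}\beta\le1-\frac{p_0}2.
\]
Summing over the number of stages gives $\E z^N\le2z/p_0$, and hence $\|v_l\|_1\le(4/p_0)z^{-l}$. This is at most $K\rho^{2l}$ when $K\ge16/(p_0\beta^2)$.
\end{proof}

\section{Deferred Proofs from Section~\ref{sec:testing}}\label{app:deferred}
We start with a second-order estimate for renewal families. It does not require the blocks to be positive.

\begin{lemma}\label{lem:second-order}
For every $K\ge2$ there is $K_1=K^{O(1)}$ such that the following holds for every $K$-regular family and every $n$.
\begin{enumerate}
\item For $\psi:[n]\to\C$ and $i\in[n]$, we have $|\langle u_n,\psi(\tau(i))\rangle|/\bar u_n\le K_1\|\psi\|_\infty$.
\item Let $h_1,\dots,h_n:[n]\to\C$ satisfy $|h_i|\le1$ and $|h_i-1|\le t_i$. Then
\[
\frac1{\bar u_n}\Big|\Big\langle u_n,\prod_ih_i(\tau(i))\Big\rangle\Big|\le K_1\exp\big(\Re\Lambda+K_1\|t\|_2^2\big),
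\]
where $\Lambda=\bar u_n^{-1}\big\langle u_n,\sum_i(h_i(\tau(i))-1)\big\rangle$.
\end{enumerate}
\end{lemma}

\begin{proof}
For an interval $I=(j-l,j]\subseteq[n]$, let $v_I$ denote $v_l$ acting on $I$. Grouping the partitions of $[n]$ by the interval that contains $i$ gives
\begin{equation}\label{eq:one-site}
\langle u_n,\psi(\tau(i))\rangle=\sum_{I=(j-l,j]\ni i}\bar u_{j-l}\,\bar u_{n-j}\,\langle v_I,\psi(\tau(i))\rangle.
\end{equation}
At most $l$ intervals of length $l$ contain $i$, and $\sum_ll\rho^{2l}\le K^2$. This proves the first part.

For the second part, define
\[
e_{j,l}=\Big\langle v_I,\prod_{i\in I}h_i(\tau(i))-1\Big\rangle,\qquad e_j=\sum_{l=1}^je_{j,l},\qquad\varepsilon_j=\sum_{l=1}^j\rho^{-l}|e_{j,l}|.
\]
As $|h_i|\le1$, we have $|e_{j,l}|\le K\rho^{2l}\sum_{i\in I}t_i$. Hence $\varepsilon_j\le K^2\sum_{i\le j}\rho^{j-i}t_i$, and Young's convolution inequality gives $\|\varepsilon\|_2\le K^3\|t\|_2$.

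\paragraph{A perturbed renewal equation.} Let $s_j=\langle u_j,\prod_{i\le j}h_i(\tau(i))\rangle$. Then
\[
s_j=\sum_{l=1}^j\bar v_ls_{j-l}+b_j,\qquad\text{where }b_0=1\text{ and }b_j=\sum_{l=1}^je_{j,l}s_{j-l}\text{ for }j\ge1.
\]
Since $\bar u_j=\sum_l\bar v_l\bar u_{j-l}$ for $j\ge1$, it follows that $s_j=\sum_{i=0}^j\bar u_{j-i}b_i$. Put
\[
X_j=\bar u_\infty\sum_{i=0}^jb_i,\qquad Y_j=\sum_{i=0}^j\rho^{j-i}|b_i|,\qquad N_j=|X_j|^2+Y_j^2.
\]
Regularity gives $|s_j-X_j|\le KY_j$. So for $1\le l\le j$,
\[
|s_{j-l}-X_{j-1}|\le KY_{j-l}+K\sum_{j-l<i<j}|b_i|\le K\rho^{-l}Y_{j-1}.
\]
Writing $X,Y,N$ for the values at $j-1$, we obtain
\[
|b_j-e_jX|\le K\varepsilon_jY,\qquad|b_j|\le2K\varepsilon_j\sqrt N.
\]

\paragraph{One step.} We expand $N_j=|X+\bar u_\infty b_j|^2+(\rho Y+|b_j|)^2$. Using the last two bounds, $|X|^2=N-Y^2$, $|e_j|\le\varepsilon_j$ and $1-\rho^2\ge1/K$, we get
\begin{align*}
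N_j&\le(1+2\bar u_\infty\Re e_j)N-\frac{Y^2}K+8K^2\varepsilon_jY\sqrt N+8K^4\varepsilon_j^2N\\
&\le\big(1+2\bar u_\infty\Re e_j+24K^5\varepsilon_j^2\big)N.
\end{align*}
The second line is the AM--GM inequality. Since $N_0\le2K^2$ and $|s_n|\le2K\sqrt{N_n}$, iterating with $1+y\le e^y$ gives
\begin{equation}\label{eq:sn}
|s_n|\le3K^2\exp\Big(\bar u_\infty\Re\sum_{j,l}e_{j,l}+12K^{11}\|t\|_2^2\Big).
\end{equation}

\paragraph{The first-order term.} Let $e'_{j,l}=\langle v_I,\sum_{i\in I}(h_i(\tau(i))-1)\rangle$. By~\eqref{eq:one-site},
\begin{equation}\label{eq:Lambda}
\Lambda=\sum_{j,l}\frac{\bar u_{j-l}\,\bar u_{n-j}}{\bar u_n}\,e'_{j,l}.
\end{equation}
Telescoping the product in $e_{j,l}$ shows that
\[
|e_{j,l}-e'_{j,l}|\le\|v_l\|_1\Big(\sum_{i\in I}t_i\Big)^2\le Kl\rho^{2l}\sum_{i\in I}t_i^2.
\]
These errors sum to at most $K^{O(1)}\|t\|_2^2$. Next, the coefficient of $e'_{j,l}$ in~\eqref{eq:Lambda} differs from $\bar u_\infty$ by at most $K^{O(1)}(\rho^{j-l}+\rho^{n-j})$, and $|e'_{j,l}|\le Kl\rho^{2l}\|t\|_\infty$. Therefore
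\[
\Big|\Lambda-\bar u_\infty\sum_{j,l}e_{j,l}\Big|\le K^{O(1)}\big(\|t\|_2^2+\|t\|_\infty\big)\le1+K^{O(1)}\|t\|_2^2.
\]
Substituting this into~\eqref{eq:sn} and using $\bar u_n\ge1/K$ completes the proof.
\end{proof}

We now apply this lemma twice, first to the inverse and then to the noise.

\begin{proof}[Proof of Lemma~\ref{lem:deconv}]
Take $K$ from Lemma~\ref{lem:regular} and $K_1$ from Lemma~\ref{lem:second-order}. Let $u_n=\beta^{-n}\alpha_n^{-1}$, with blocks $v_l$.

\paragraph{An unbiased estimator.} For any function $F$ on $S_n$, define
\[
\hat F(\sigma)=\frac{\langle u_n,F(\tau\sigma)\rangle}{\bar u_n}=Z_n\sum_\tau\alpha_n^{-1}(\tau)F(\tau\sigma).
\]
Since $\alpha_n^{-1}\alpha_n=\id$, we have $\E\hat F(\sigma)=F(\pi)$ for $\sigma\sim\M_q(\pi)$.

Let $F$ be as in the second part of the lemma, and put
\[
\ell_a(j)=\Re\langle u_n,f_a(\tau(j))-1\rangle/\bar u_n.
\]
By Lemma~\ref{lem:second-order}, $|\ell_a|\le K_1t_a$. Unbiasedness, applied to the function $\pi\mapsto f_a(\pi(a))-1$, gives
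\begin{equation}\label{eq:mean}
\E\,\ell_a(\sigma(a))=\Re f_a(\pi(a))-1\le0.
\end{equation}
Lemma~\ref{lem:second-order} with $h_{\sigma(a)}=f_a$ yields the pointwise bound
\[
|\hat F(\sigma)|\le\Psi(\sigma):=K_1\exp\Big(\sum_a\ell_a(\sigma(a))+K_1\|t\|_2^2\Big).
\]

\paragraph{The second moment.} Apply Lemma~\ref{lem:second-order} to the family $\beta^n\alpha_n$, with $h_{\pi(a)}=\exp(2\ell_a-2K_1t_a)$. These functions take values in $(0,1]$, and
\[
|h_{\pi(a)}-1|\le4K_1t_a,\qquad h_{\pi(a)}-1\le2\ell_a-2K_1t_a+8K_1^2t_a^2.
\]
For this family, the normalized pairing is the expectation over $\sigma=\tau\pi\sim\M_q(\pi)$. By~\eqref{eq:mean}, its first-order term is at most $-2K_1\sum_at_a+8K_1^2\|t\|_2^2$. Hence
\[
\E\exp\Big(2\sum_a\ell_a(\sigma(a))\Big)=e^{2K_1\sum_at_a}\,\E\prod_ih_i(\tau(i))\le K_1\exp\big(24K_1^3\|t\|_2^2\big).
\]
It follows that
\begin{equation}\label{eq:Psi}
\E\Psi(\sigma)^2\le K_1^3\exp\big(26K_1^3\|t\|_2^2\big).
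\end{equation}

\paragraph{Removing long blocks.} The sum that defines $\hat F$ is too long to evaluate, so we replace long blocks by multiples of the identity. Let $y=\kappa+\ln(nR)$. By~\eqref{eq:blockdecay}, there is an integer $L=O(\sqrt{y/\beta})$ such that
\[
2(R+1)\|v_l\|_1\le\frac{\rho^{2l}}{2nK^5}\qquad\text{for all }l>L.
\]
For $z\in\C$, define $v_l^{(z)}=v_l$ if $l\le L$, and $v_l^{(z)}=zv_l+(1-z)\bar v_l\,\id$ if $l>L$. Let $\hat F_z$ be defined like $\hat F$ from these blocks. It is a polynomial in $z$, and $\hat F_1=\hat F$. We set $\tilde F=\hat F_0$.

The total masses of the blocks, and hence the numbers $\bar u_j$, do not depend on $z$. For $|z|\le R$, we have $\|v_l^{(z)}-v_l\|_1\le\rho^{2l}/(2nK^5)$. By~\eqref{eq:blockdecay}, the modified family is still $K$-regular. By~\eqref{eq:Lambda}, its first-order term differs from the original one by at most
\[
nK^3\sum_l2l\cdot\frac{\rho^{2l}}{2nK^5}\le1.
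\]
Lemma~\ref{lem:second-order} therefore gives $|\hat F_z(\sigma)|\le e\Psi(\sigma)$ for all $|z|\le R$. By the Schwarz lemma,
\[
|\tilde F(\sigma)|\le e\Psi(\sigma),\qquad|\tilde F(\sigma)-\hat F(\sigma)|\le2e\Psi(\sigma)/R.
\]
Together with~\eqref{eq:Psi}, this proves the second part with $V=\max\{30K_1^3,e^\kappa\}$.

\paragraph{Runtime.} For any product function, $\tilde F(\sigma)=s_n/\bar u_n$, where $h_{\sigma(a)}=f_a$, $s_0=1$ and
\[
s_j=\sum_{l=1}^js_{j-l}\Big\langle v^{(0)}_{(j-l,j]},\prod_{j-l<i\le j}h_i(\tau(i))\Big\rangle.
\]
For $l>L$, the pairing equals $\bar v_l\prod_ih_i(i)$, with $\bar v_l=(-1)^{l-1}q^{\binom l2}/(q)_l$. For $l\le L$, we compute $v_l$ by linear algebra in $\C[S_l]$ and sum over $S_l$. The total time is $\poly(n,L!)$. Finally, $y\ge\kappa$ implies $\ln(2y/\beta)=O(\sqrt{\beta y})$. Thus $\ln L!\le L\ln L=O(y)$, and $L!\le\poly(n,V,R)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
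We view $g$ as a product function of $\pi$. A soft factor $e^{-sx_i}$ takes values in $[0,1]$ and is within $s$ of $1$. With $s_0=V^{-1/2}$, a hard factor can be written as $A+A'e^{-s_0x_i}$, where $|A'|\le1/(1-e^{-s_0})\le2\sqrt V$ and $|A|\le1+|A'|$.

Suppose that $g$ has $h$ hard factors and soft parameters $s_i$. Expanding the hard factors writes $g$ as a combination of product functions, with coefficients of total modulus at most $(5\sqrt V)^h$. Each of them satisfies the hypothesis of Lemma~\ref{lem:deconv} with $V\|t\|_2^2\le h+V\sum_is_i^2$. By linearity and Minkowski's inequality, for every center,
\[
\E|\tilde g(\sigma)|^2\le V(25eV)^he^{V\sum_is_i^2}\le Ve^{c(g)}.
\]
In the same way, the bias is at most $\sqrt{Ve^{c(g)}}/R$. Both bounds survive averaging over $\pi\sim w$. Take $R=2\sqrt{Ve^{c(g)}}/\zeta$, and estimate the mean of $\tilde g(\sigma)$ to within $\zeta/2$ by the median of means.
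\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:potential}]
Our choice of $D$ ensures that $e^\lambda(2/3)^{D-2}\le1/(128V)$.

\paragraph{The first case.} If $\hat r\ge1/2$, then $r\ge1/3$. The only child has potential $e^\lambda(1-r)^D\Phi(g)\le\Phi(g)$.

\paragraph{The second case.} If $\hat r<1/2$, then $r\le2/3$. The child $g\cdot x_i$ has potential
\[
e^\lambda r^D\Phi(g)\le\frac{r^2}{128V}\Phi(g).
\]
The soft child has size $(1-r(1-e^{-\theta s}))W(g)\le e^{-r\theta s/2}W(g)$. Since $\theta D=1/2$ and $s=\hat r/(8V)$, its potential is at most $\Phi(g)$ times
\[
\exp\Big(Vs^2-\frac{rs}4\Big)=\exp\Big(\frac{(\hat r-r)^2-r^2}{64V}\Big)\le e^{1/k}\Big(1-\frac{r^2}{128V}\Big).
\]
Adding the two bounds proves the claim.
\end{proof}

\section{Proof of Lower Bound}\label{app:lower}
The formal version of Theorem~\ref{thm:lower-informal} is as follows.

\begin{theorem}
Let $k=2^{m-1}$ and $n\ge2m$. There are two uniform mixtures of $k$ Mallows models with dispersion $q$ that have no center in common and are at TV distance $\big(\frac{1-q}{1+q}\big)^m$. Distinguishing them with probability $2/3$ therefore requires $\Omega(k^{\log_2(1/\beta)})$ samples.
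\end{theorem}

\begin{proof}
For $J\subseteq[m]$, let $\pi_J$ be the identity ranking with items $2i-1$ and $2i$ exchanged for each $i\in J$. Let $P_+$ and $P_-$ be the uniform mixtures over the sets $J$ of even and odd size, respectively.

The rankings $\pi_J$ agree on the order of every pair other than these $m$ pairs. So if $J(\sigma)$ indexes the pairs that $\sigma$ reverses, then $d(\sigma,\pi_J)=d_0(\sigma)+|J\triangle J(\sigma)|$, where $d_0(\sigma)$ does not depend on $J$. Summing over $J$ with and without the sign $(-1)^{|J|}$ gives
\[
|P_+(\sigma)-P_-(\sigma)|=\Big(\frac{1-q}{1+q}\Big)^m\big(P_+(\sigma)+P_-(\sigma)\big).
\]
Summing over $\sigma$ gives the TV distance. The sample bound follows because TV distance is subadditive over independent samples.
\end{proof}

\section{Extension to Unknown Dispersion}\label{app:unknown}
If $q$ is unknown, the parameters need not be identifiable, as the case $n=k=2$ shows. We can still learn the distribution. We use the following form of hypothesis selection~\cite{DK14}. Suppose we are given $H$ distributions that we can sample from and evaluate, one of which is within TV distance $\eps$ of $P$. Then $\poly(H,1/\eps)$ samples and evaluations suffice to select one within $O(\eps)$ of $P$, with probability $0.99$.

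\begin{corollary}\label{cor:unknown}
Let $P$ be a mixture of at most $k$ Mallows models with an unknown common dispersion $q\le q_0$. Here $q_0<1$ is known, and $\kappa_0$ denotes the value of $\kappa$ at $q_0$. In time $k^{O(\kappa_0)}\poly(n,1/\eps)$, one can find a mixture of at most $k$ Mallows models that is within TV distance $O(\eps)$ of $P$ with probability at least $0.9$.
\end{corollary}

\begin{proof}
Let $\beta_0=1-q_0$. Under the Mallows model, the variables $G_i$ from the proof of Lemma~\ref{lem:regular} are independent truncated geometric variables. For each of them, the derivative of its law with respect to $q$ has $\ell_1$ norm at most $2\sum_jjq^{j-1}\le2/\beta_0^2$. Changing the dispersion from $q$ to $q'\le q_0$ therefore moves the mixture by at most $n|q-q'|/\beta_0^2$ in TV distance.

Let $N$ bound the sample size in Theorem~\ref{thm:upper}, with $\delta=0.01$, for all dispersions up to $q_0$. Run that algorithm for every $q'$ in a grid on $(0,q_0]$ with spacing $\eps\beta_0^2/(100nN)$. Keep the outputs that consist of between $1$ and $k$ permutations with positive weights, and normalize their weights.

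For the grid point nearest to $q$, the law of the $N$ samples is within TV distance $0.01$ of their law under $q'$. With probability at least $0.98$, this run yields a mixture within $2\eps$ of $P$. Hypothesis selection completes the proof.
\end{proof}

\end{document}
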